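# Minimax Theory of Learning Fréchet-Hölder Operators from Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a smooth operator can be learned when each of $n$ training inputs is read at only $m$ points, with Gaussian noise of known level $\sigma\in[0,1]$. The operator is bounded and $\beta$-Hölder in the Fréchet sense, and its outputs lie in a Sobolev ball of order $\gamma>1/2$. The unknown input law has a sub-exponential Sobolev norm of order $\alpha>1/2$. For trigonometric and similar bases, the minimax squared $L^2$ risk has the exact order
$$\min\big\{\log n,\ m,\ (m\log n/\sigma^2)^{1/(2\alpha+2)}\big\}^{-2\alpha\beta}.$$
Independent random grids attain this rate, and adaptive sensors cannot improve it. The lower bound hides the labels in two cosets of a high-dimensional lattice. Sensor noise also makes the input tails matter. For $\sigma=1$ and $m\asymp\log n$, the exponent of $1/\log n$ is $2\alpha\beta/(\alpha+1)$ for sub-exponential inputs, but $2(\alpha\wedge1)\beta$ for inputs in a Sobolev ball. Finally, we find the exact rates when the test input is also read through sensors. There, adaptive placement can help and the output regularity can enter the exponent.

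## 1 Introduction

Operator learning fits maps between function spaces to data that usually consist of finitely many measurements of each function. Anonymous (2026) studies this problem for Fréchet-Hölder operators and Sobolev sub-exponential inputs. With complete observations, a least-squares Transformer has risk $(\log n)^{-2\alpha\beta}$, up to a power of $\log\log n$, and this exponent is optimal whether or not the inputs are bounded. With $m$ exact readings per input on a random grid, the upper bound acquires the term
$$m^{-2\alpha(\beta\wedge1)/(2\alpha+1)}.\tag{1}$$
That paper gives no lower bound for this term, and it does not allow noise in the input readings. This leaves three questions.

Q1. What is the best rate jointly in the sample size, the number of sensors and the sensor noise?

Q2. Are sub-exponential inputs still as easy as bounded ones when the sensors are noisy?

Q3. How far can (1) be improved, by any estimator and any placement of sensors?

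The difficulty is that a learner need not reconstruct individual inputs. It can pool the sample and remove noise from the distribution of the data. A lower bound must therefore hide the operator from $n$ functions at once, where $n$ may be exponentially large in the relevant dimension. Our contributions, under the assumptions of Section 2, are the following.

1. **Exact rate with noisy sensors.** Theorem 1 gives the minimax risk up to constants, uniformly in $(n,m,\sigma)$. When noise dominates, the rate depends only on $m\log n/\sigma^2$. In this regime, doubling the number of sensors is worth as much as squaring the sample size.

2. **Effect of the input tails.** For inputs in a Sobolev ball with $1/2<\alpha<1$, sensor noise costs at most a power of $\log\log n$ (Theorem 2). For sub-exponential inputs it can change the exponent of $\log n$. At $\sigma=1$ and $m\asymp\log n$, we find the exponents of both classes, and they differ for every $\alpha>1/2$.

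3. **Discretized test inputs.** Theorem 3 gives the exact rates for random and for adaptive test sensors. In the model of Anonymous (2026), the optimal replacement for (1) is $m^{-2\alpha(\beta\wedge1)}$. With exact readings, two rounds of test sensors improve this term if and only if $\beta>1$.

### 1.1 Related work

**Minimax theory of operator learning.** Logarithmic rates for exactly observed functional inputs appear in Meister (2016), Adcock et al. (2025) and Liu (2026). Subedi & Tewari (2026) study transfer from coarse to fine grids. Shi et al. (2026) prove lower bounds on the encoding errors of kernel methods. To our knowledge, matching minimax bounds with noisy input sensors were not available for Hölder operators, even for scalar Lipschitz ones.

**Errors in variables.** In fixed dimension, regression with Gaussian covariate noise has logarithmic rates (Fan & Truong, 1993). They are attained with deconvolving kernels (Stefanski & Carroll, 1990), which we also use. Compact support is known to accelerate one-dimensional deconvolution (Meister, 2007; Wu & Yang, 2020). Our proof of Theorem 2 borrows the moment methods of that literature and of Tian et al. (2017). For functional covariates, Yan & Yao (2026) obtain minimax rates for linear regression from discrete noisy data. Guha Niyogi & Dey (2026) analyze a nonparametric estimator under measurement error in Banach spaces.

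**Functionals and Monte Carlo recovery.** Taylor corrections for smooth scalar functionals go back to Ibragimov et al. (1986); see also Koltchinskii & Zhilova (2021). The extra half order gained by randomized quadrature is due to Bakhvalov (1959). Theorem 3 combines these ideas with a bound on how fast the derivative of an operator decays across output coordinates. We reconstruct inputs by the multilevel method of Krieg (2019) and the median of Nemirovski & Yudin (1983).

**Lattices.** Our main construction uses the averaging argument of Loeliger (1997), the Fourier view of Gaussian smoothing in Micciancio & Regev (2007), and the band-limited functions of Ingham (1934).

## 2 Problem setup

Let $\mathcal X=L^2(\mu)$ and $\mathcal Y=L^2(\mu')$, where $\mu,\mu'$ are probability measures. Fix orthonormal bases $(\phi_j)_{j\ge1}$ and $(\psi_j)_{j\ge1}$, uniformly bounded by $C_\phi$. Write
$$x_j=\langle x,\phi_j\rangle,\qquad \|x\|_\alpha^2=\sum_jj^{2\alpha}x_j^2,\qquad \|y\|_\gamma^2=\sum_jj^{2\gamma}\langle y,\psi_j\rangle^2 .$$
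Throughout, $\alpha,\gamma>1/2$. Point values are then defined by uniformly convergent expansions.

**Definition 1 (Operator class).** Let $\beta>0$, and let $s$ be the largest integer strictly below $\beta$. The class $\mathcal H$ consists of the maps $\Psi:\mathcal X\to\mathcal Y$ whose Fréchet derivatives satisfy, for all $x,z$,
$$\max_{0\le l\le s}\|D^l\Psi(x)\|\le B_0,\qquad \|D^s\Psi(x)-D^s\Psi(z)\|\le B_0\|x-z\|^{\beta-s},\qquad \|\Psi(x)\|_\gamma\le B_{0,\gamma}.$$

**Definition 2 (Input laws).** The class $\mathcal P$ consists of the laws $\nu$ with $\mathbb E_\nu e^{\|x\|_\alpha/\kappa}\le2$. The subclass $\mathcal P_{\rm b}$ consists of the laws supported in $\{\|x\|_\alpha\le\kappa\log2\}$.

Up to reindexing, $\mathcal H$ and $\mathcal P$ are the classes of Anonymous (2026). The next assumption is in force in all theorems, but only the lower bounds use it.

**Assumption 1 (Localized functions).** For each $d\ge1$ there are orthonormal $b_1,\dots,b_d\in\mathcal X$, at most one of which is nonzero at any point. They satisfy $\sup_u b_i(u)^2\le C_bd$, and $\|x\|_\alpha\le C_bd^\alpha\|x\|$ on their span.

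The trigonometric basis of a torus of any dimension, ordered by frequency, satisfies this assumption. Take rescaled copies of a smooth bump on disjoint cubes of volume of order $1/d$. The norm bound follows from disjointness for integer Sobolev orders, and from interpolation for the others.

**Observations.** A *reading* of $x$ at $u$ is the pair $(u,\,x(u)+\sigma N)$, where $N$ is a fresh standard normal variable. The level $\sigma\in[0,1]$ is known. The learner takes $m$ readings of each of $n$ independent inputs with law $\nu$. We consider two designs.

- Under the *random design*, all locations are independent with law $\mu$.
- Under the *adaptive design*, the learner chooses each location, possibly at random, using everything observed so far.

For each training input $x$, the learner also sees at least one pair $(v,\Psi(x)(v)+\xi)$. Here $v\sim\mu'$ and $\xi$ are independent of each other and of everything else, and $\xi$ is centered with variance at most a fixed constant. Our upper bounds use one such pair per input. Our lower bounds hold even if $\Psi(x)$ is revealed exactly.

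For a class $\mathcal Q$ of input laws, define
$$\mathfrak M(\mathcal Q)=\inf_{\hat\Psi}\ \sup_{\Psi\in\mathcal H,\ \nu\in\mathcal Q}\mathbb E\|\hat\Psi-\Psi\|_{L^2(\nu)}^2 .$$
We always take $n\ge16$ and $m\ge1$, and we read $1/0$ as $\infty$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on the fixed parameters above. They do not depend on sample sizes, sensor counts or sensor noise levels.

## 3 Generalization error analysis

### 3.1 Upper and lower bounds with noisy sensors

**Theorem 1 (Exact minimax rate).** *Under either design,*
$$\mathfrak M(\mathcal P)\asymp k_*^{-2\alpha\beta},\qquad k_*=\min\Big\{\log n,\ m,\ \Big(\frac{m\log n}{\sigma^2}\Big)^{1/(2\alpha+2)}\Big\}.$$
*The upper bound is attained by an estimator with values in $\mathcal H$.*

In particular, the rate $(\log n)^{-2\alpha\beta}$ holds if and only if $m\gtrsim\log n+\sigma^2(\log n)^{2\alpha+1}$.

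The third term in $k_*$ arises as follows. Resolving $k$ coefficients to total error $k^{-\alpha}$ requires a variance of $k^{-2\alpha-1}$ per coefficient, while the sensors supply $\sigma^2/m$. Deconvolution closes this gap at a variance cost of $\exp(C\sigma^2k^{2\alpha+1}/m)$ per coefficient. The product of these $k$ costs must stay below $n$. The lower bound shows that no method avoids this constraint. The proof is in Appendices A.3 and B.3.

### 3.2 Setting of bounded inputs

**Theorem 2 (Bounded inputs).** *Let $k_{\rm b}=\min\{m,\log n/\log\log n\}$. Under either design,*
$$(m\wedge\log n)^{-2\alpha\beta}+\Big(\log n+\frac m{\sigma^2}\Big)^{-2\beta}\ \lesssim\ \mathfrak M(\mathcal P_{\rm b})\ \lesssim\ \Big(\frac1{k_{\rm b}}\sum_{1\le j\le k_{\rm b}}j^{-\alpha}\Big)^{2\beta}.$$

For $\alpha<1$, the upper bound has order $k_{\rm b}^{-2\alpha\beta}$. It matches the noiseless lower bound when $m\le\log n/\log\log n$, and it is within a power of $\log\log n$ of that bound otherwise.

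For $m=\lceil\log n\rceil$ and every $\alpha>1/2$, Theorems 1 and 2 give a risk of $(\log n)^{-\vartheta+o(1)}$ with the following exponents $\vartheta$.

| | Bounded inputs | Sub-exponential inputs |
|---|---|---|
| $\sigma=0$ | $2\alpha\beta$ | $2\alpha\beta$ |
| $\sigma=1$ | $2(\alpha\wedge1)\beta$ | $2\alpha\beta/(\alpha+1)$ |

The proof of Theorem 2 is in Appendices A.4 and B.3.

### 3.3 Setting of discretized test inputs

Suppose that, after training, a new input $x\sim\nu$ is available only through $m'\ge1$ readings with known noise level $\sigma'\in[0,1]$. Let $\mathfrak M_{\rm rand}$ and $\mathfrak M_{\rm ad}$ be the minimax values of $\mathbb E\|\hat y-\Psi(x)\|^2$ over $\mathcal H\times\mathcal P$, for random and adaptive test locations respectively. Put
$$\gamma_1=\gamma(1-1/\beta)_+,\qquad \rho(t)=t^{-2\alpha\beta}+t^{-2\alpha-1}\sum_{1\le j\le t}j^{-2\gamma_1},\qquad k'=\min\Big\{m',\Big(\frac{m'}{\sigma'^2}\Big)^{1/(2\alpha+1)}\Big\}.$$

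**Theorem 3 (Discretized test inputs).** *Under either training design,*
$$\mathfrak M_{\rm ad}\asymp k_*^{-2\alpha\beta}+\rho(k'),\qquad \mathfrak M_{\rm rand}\asymp k_*^{-2\alpha\beta}+\rho(k')+(m')^{-2\alpha}.$$
*Two rounds of test readings attain the first rate.*

The model of Anonymous (2026) has $m=m'$ and $\sigma=\sigma'=0$. In that model,
$$\mathfrak M_{\rm rand}\asymp(\log n)^{-2\alpha\beta}+m^{-2\alpha(\beta\wedge1)}.$$
Thus the exponent in (1) can be multiplied by $2\alpha+1$, and by no more.

With adaptive test sensors, the last exponent becomes
$$2\min\{\alpha\beta,\ \alpha+\tfrac12,\ \alpha+\gamma_1\},$$
with a possible logarithmic factor when $\gamma_1=1/2$. The output regularity can decide this minimum, for example at $(\alpha,\beta,\gamma)=(1,3/2,1)$. The proof of Theorem 3 is in Appendices A.5 and B.4.

## 4 Conclusions

For sub-exponential inputs and Gaussian sensor noise of known level at most one, we have determined the minimax risk up to constants. The results cover both training and test discretization, and the lower bounds apply to every architecture.

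Our estimators are not Transformers, and we make no claim about their computational cost. For bounded inputs, Theorem 2 leaves an iterated-logarithmic gap when $\alpha\le1$. When $\alpha>1$, it does not determine the exponent for general $(m,\sigma)$.

## A Upper bounds

It suffices to treat the random training design. Let $P_k$ be the projection onto $V_k=\operatorname{span}(\phi_1,\dots,\phi_k)\cong\mathbb R^k$, and let $\Pi_k$ be its analogue in $\mathcal Y$. For $\Phi\in\mathcal H$,
$$\|x-P_kx\|\le k^{-\alpha}\|x\|_\alpha,\qquad \|(I-\Pi_{j-1})\Phi(x)\|\le Cj^{-\gamma},\qquad \|\Phi(x)-\Phi(z)\|\le C\|x-z\|^{\beta\wedge1}.\tag{2}$$
The degree-$s$ Taylor polynomial of $\Phi$ at $z$ has error at most $C\|x-z\|^\beta$. Each moment of $\|x\|_\alpha$ is bounded uniformly over $\mathcal P$.

If $k_*$, $k_{\rm b}$ or $k'$ is below a fixed constant, the zero predictor gives the corresponding bound. We therefore assume that the relevant quantity is large.

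Fix an even Schwartz probability density $p$ whose Fourier transform $\hat p$ is supported in $[-1,1]$. One is obtained by squaring and normalizing the inverse transform of a smooth even bump on $[-1/2,1/2]$. We also use the inequality $\|f\|_{L^1(\mathbb R)}\le C\|\hat f\|_{H^1(\mathbb R)}$.

### A.1 Reconstruction of one input

**Lemma 1 (Multilevel reconstruction).** *Let $k$ be a power of two and let $m_0\ge C_0k$, for a large enough constant $C_0$. Given $m_0$ random locations $U$, one can construct a linear map $A_U:\mathbb R^{m_0}\to V_k$ such that, for every $x$,*
$$\mathbb E\|A_Ux(U)-x\|^2\le2k^{-2\alpha}\|x\|_\alpha^2,\qquad \mathbb E[A_UA_U^*]\preceq (C/m_0)I.$$

*Proof.* Let $M=\lfloor m_0/(2k)\rfloor$, and choose $C_0$ so that $C_\phi^2/M\le2^{-2\alpha-1}$. Start from $z_{-1}=0$. For $l=0,\dots,\log_2k$, take $M2^l$ unused locations $u$, with associated values $y$, and set
$$z_l=z_{l-1}+\frac1{M2^l}\sum_{(u,y)}\big(y-z_{l-1}(u)\big)\sum_{j\le2^l}\phi_j(u)\phi_j .$$
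The last iterate is linear in the values and defines $A_U$.

Suppose that $y=x(u)$. Given $z_{l-1}$, the iterate $z_l$ has mean $P_{2^l}x$ and total variance at most $C_\phi^2\|x-z_{l-1}\|^2/M$. Induction and (2) give $\mathbb E\|z_l-x\|^2\le2\cdot2^{-2\alpha l}\|x\|_\alpha^2$.

Suppose instead that the values are independent standard normals. Then $z_l$ is centered given $z_{l-1}$, and the last iterate has covariance $\mathbb E[A_UA_U^*]$. Let $v_l$ be the operator norm of the covariance of $z_l$. Since $\mathbb Ez_{l-1}(u)^2\le C_\phi^22^{l-1}v_{l-1}$ for every $u$,
$$v_l\le\frac{1+C_\phi^22^{l-1}v_{l-1}}{M2^l}.$$
Induction gives $v_l\le2/(M2^l)$. ∎

Let $h=\lceil\beta\rceil$. For points $z_1,\dots,z_{2h+1}$, define $\operatorname{med}(z_i)$ as the first point that minimizes the radius of a closed ball around it containing $h+1$ of the points.

**Lemma 2 (Median).** *If the $z_i$ are independent and $\mathbb E\|z_i-x\|^2\le v$, then $\mathbb E\|\operatorname{med}(z_i)-x\|^{2\beta}\le Cv^\beta$.*

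*Proof.* Suppose that $h+1$ points lie within $t$ of $x$. The minimizing ball then has radius at most $2t$ and contains one of them, so the median is within $3t$ of $x$. The supposition fails with probability at most $2^{2h+1}(v/t^2)^{h+1}$. Integrate this tail bound. ∎

### A.2 Learning from estimable weights

The projection under $P_k$ of the unit Sobolev ball is an ellipsoid with semiaxes $j^{-\alpha}\ge k^{-\alpha}$. By comparison of volumes, it has a $k^{-\alpha}$-net $\mathcal N$ of size at most $3^k(k^k/k!)^\alpha\le e^{Ck}$. Define
$$\mathcal C=\{Ra:a\in\mathcal N,\ R=0,1,\dots,k\},$$
and let $\pi$ be a measurable nearest-point map onto $\mathcal C$. Take $R=\lceil\|x\|_\alpha\rceil$ when $\|x\|_\alpha\le k$, and $R=0$ otherwise. This shows that
$$\|\pi(z)-x\|\le2\|z-x\|+2k^{-\alpha}(1+\|x\|_\alpha)^{1+\alpha}.\tag{3}$$

The next lemma involves an accurate copy $\tilde x$ of the input. The learner never observes this copy and only needs to estimate the probabilities of its cells.

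**Lemma 3 (Learning from weights).** *Let $\nu\in\mathcal P$ and $r\ge k^{-\alpha}$. Let $\tilde x$ be drawn from a Markov kernel given $x$, with $\mathbb E\|\tilde x-x\|^{2\beta}\lesssim r^{2\beta}$. For $a\in\mathcal C$, put $w_a(x)=\mathbb P(\pi(\tilde x)=a\mid x)$. Suppose that statistics $\hat w_a$ of the first $m-2s$ readings satisfy, almost surely,*
$$|\mathbb E[\hat w_a\mid x]-w_a(x)|\le\zeta,\qquad \mathbb E[\hat w_a^2\mid x]\le W^2 .$$
*Then an estimator $\hat\Psi$ that takes countably many values, all in $\mathcal H$, satisfies*
$$\mathbb E\|\hat\Psi-\Psi\|_{L^2(\nu)}^2\le Cr^{2\beta}+e^{C_1k}\big(W/\sqrt n+\zeta\big).$$
*The constant $C_1$ depends only on the fixed parameters.*

*Proof.* *Step 1: a polynomial loss.* Let $K=\lceil k^{\max\{1,\beta,\alpha\beta/\gamma\}}\rceil$. For $\Phi\in\mathcal H$, define
$$T_a\Phi(x)=\Pi_K\sum_{l\le s}\frac{D^l\Phi(a)[(P_Kx-a)^l]}{l!},\qquad L(\Phi)=\mathbb E\sum_aw_a(x)\|T_a\Phi(x)-\Psi(x)\|^2 .$$
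By (2) and Taylor's theorem,
$$\|T_a\Phi(x)-\Phi(x)\|\lesssim\|x-a\|^\beta+k^{-\alpha\beta}(1+\|x\|_\alpha).$$
The weights are nonnegative and sum to one. Hence (3) and the triangle inequality give, uniformly in $\Phi$,
$$\big|L(\Phi)^{1/2}-\|\Phi-\Psi\|_{L^2(\nu)}\big|\le Cr^\beta .\tag{4}$$

Expanding the square gives $L(\Phi)=\langle\mathbf v(\Phi),\mathbf M\rangle+\|\Psi\|_{L^2(\nu)}^2$. The vector $\mathbf M$ lists the moments
$$\mathbb E[w_a(x)x_{j_1}\cdots x_{j_l}],\qquad \mathbb E[w_a(x)x_{j_1}\cdots x_{j_l}\langle\Psi(x),\psi_j\rangle],$$
for $a\in\mathcal C$, $l\le2s$ and indices at most $K$. The vector $\mathbf v(\Phi)$ depends only on $\Phi$ and $\mathcal C$. Since $\|a\|\le k$, its dimension and the sizes of its entries are at most $e^{Ck}$.

*Step 2: estimating the moments.* Replace $w_a(x)$ by $\hat w_a$. Replace each factor $x_j$ by $y\phi_j(u)$, using a different one of the last $2s$ readings $(u,y)$ for each factor. Replace $\langle\Psi(x),\psi_j\rangle$ by $(\Psi(x)(v)+\xi)\psi_j(v)$.

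These factors are independent given $x$. Their product therefore has bias at most $C\zeta$ and second moment at most $CW^2$. Averaging over the sample gives $\hat{\mathbf M}$ with
$$\mathbb E\|\hat{\mathbf M}-\mathbf M\|_1\le e^{Ck}(W/\sqrt n+\zeta).$$

*Step 3: minimization.* Fix a sequence in $\mathcal H$ whose image under $\mathbf v$ is dense in $\mathbf v(\mathcal H)$. Let $\hat\Psi$ be its first member that minimizes $\langle\mathbf v(\cdot),\hat{\mathbf M}\rangle$ to within $r^{2\beta}$. Then
$$L(\hat\Psi)\le L(\Psi)+r^{2\beta}+2e^{Ck}\|\hat{\mathbf M}-\mathbf M\|_1 .$$
Apply (4) to $\Psi$ and to $\hat\Psi$. ∎

### A.3 Upper bound in Theorem 1

Let $k\in(ck_*/2,ck_*]$ be a power of two, where $c$ is small. Divide the first $m-2s$ readings into $2h+1$ equal batches $(U_i,y_i)$, discarding any remainder. Put
$$z_i=A_{U_i}y_i,\qquad \Sigma_i=(A_{U_i}A_{U_i}^*)^{1/2},\qquad \tau^2=mk^{-2\alpha-1},\qquad T=\sigma/\tau .$$
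Let the vectors $\eta_i\in\mathbb R^k$ have independent entries with density $p$, and define
$$\tilde x=\operatorname{med}\big(A_{U_i}x(U_i)+\tau\Sigma_i\eta_i\big).$$
By Lemma 1, each argument has mean squared error at most $2k^{-2\alpha}\|x\|_\alpha^2+C\tau^2k/m$ given $x$. Lemma 2 then gives $\mathbb E\|\tilde x-x\|^{2\beta}\lesssim k^{-2\alpha\beta}$.

Define a kernel $\mathcal K$ by $\hat{\mathcal K}(t)=\hat p(t)e^{T^2t^2/2}$. It satisfies
$$\mathcal K*N(0,T^2)=p,\qquad \|\mathcal K\|_1\le C\|\hat{\mathcal K}\|_{H^1}\le Ce^{T^2}.$$
Set
$$\hat w_a=\int\mathbf 1\big\{\pi\big(\operatorname{med}(z_i+\tau\Sigma_it_i)\big)=a\big\}\prod_{i\le2h+1}\prod_{j\le k}\mathcal K(t_{ij})\,dt .$$
Given $x$ and the locations, the $z_i$ are independent. Each is distributed as $A_{U_i}x(U_i)+\tau\Sigma_i(TN_i)$, with $N_i$ standard normal in $\mathbb R^k$. Fubini's theorem therefore gives $\mathbb E[\hat w_a\mid x]=w_a(x)$. Moreover,
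$$|\hat w_a|\le W:=\exp\{Ck(1+T^2)\}.$$
Both $k$ and $kT^2=\sigma^2k^{2\alpha+2}/m$ are at most $c\log n$. For small $c$, this gives $e^{C_1k}W\le n^{1/4}$. Lemma 3, with $r=k^{-\alpha}$ and $\zeta=0$, bounds the risk by $Ck^{-2\alpha\beta}+n^{-1/4}\lesssim k_*^{-2\alpha\beta}$. ∎

### A.4 Upper bound in Theorem 2

Let $k=\lfloor ck_{\rm b}\rfloor$, and put
$$S=\sum_{j\le k}j^{-\alpha},\qquad r=S/k\ge k^{-\alpha},\qquad \Omega_j=kj^{\alpha/2}/\sqrt S .$$
Take $\tilde x=P_kx+\sum_{j\le k}\eta_j\phi_j/\Omega_j$, with independent $\eta_j\sim p$. Since $\sum_j\Omega_j^{-2}=r^2$, Minkowski's inequality gives $\mathbb E\|\tilde x-x\|^{2\beta}\lesssim r^{2\beta}$.

Each $w_a$ is a function on $\mathbb R^k$, bounded by one, with spectrum in $\prod_j[-\Omega_j,\Omega_j]$. Bernstein's inequality states that $\|f'\|_\infty\le\Omega\|f\|_\infty$ for bounded $f$ with spectrum in $[-\Omega,\Omega]$. Applying it along successive directions gives
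$$|D^lw_a(z)[v_1,\dots,v_l]|\le\prod_{i\le l}|v_i|_\Omega,\qquad\text{where } |v|_\Omega=\sum_{j\le k}\Omega_j|\langle v,\phi_j\rangle| .$$
By Cauchy–Schwarz, $|x|_\Omega\le k\|x\|_\alpha\le\kappa k$ on the support of $\nu\in\mathcal P_{\rm b}$.

Let $J=C_2k$, where $C_2\ge\max\{e^2\kappa,C_1+1\}$ is a fixed integer. The Taylor polynomial of $w_a$ at zero of degree $J-1$ has error at most $(\kappa k)^J/J!\le e^{-J}$ on the support of $\nu$. For small $c$ we have $J\le m-2s$, and this polynomial has the unbiased estimator
$$\hat w_a=\sum_{l<J}\frac{D^lw_a(0)[\hat x^{(1)},\dots,\hat x^{(l)}]}{l!},\qquad \hat x^{(i)}=y_i\sum_{j\le k}\phi_j(u_i)\phi_j .$$
Here $(u_i,y_i)$ is the $i$-th reading. We have $|\hat x^{(i)}|_\Omega\le C|y_i|k^{2+\alpha/2}$ and $\mathbb E[y_i^2\mid x]\le C$. Thus Lemma 3 applies with $\zeta=e^{-J}$ and $W=\exp(Ck\log2k)$.

For small $c$, we have $e^{C_1k}W\le n^{1/4}$. The risk is therefore at most $Cr^{2\beta}+n^{-1/4}+e^{-k}\lesssim r^{2\beta}$. ∎

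### A.5 Upper bounds in Theorem 3

The estimator of Theorem 1 lies in $\mathcal H$ and is independent of the test input. It therefore suffices to estimate $\Phi(x)$ for a known $\Phi\in\mathcal H$.

Let $k\in(ck'/2,ck']$ be a power of two, so that $\sigma'^2/m'\le k^{-2\alpha-1}$. Lemmas 1 and 2, applied to half of the test readings, give $z\in V_k$ with $\mathbb E\|z-x\|^{2\beta}\lesssim k^{-2\alpha\beta}$. For $\beta\le1$, output $\Phi(z)$. From now on, let $\beta>1$.

*Step 1: decay of the derivative.* Fix a unit vector $v$ and an index $j$, and put $f(t)=(I-\Pi_{j-1})\Phi(z+tv)$. By (2), the degree-$s$ Taylor polynomial of $f$ at zero has norm at most $Cj^{-\gamma}$ on $|t|\le j^{-\gamma/\beta}$. Equivalence of norms on polynomials of degree $s$ bounds its derivative at zero by $Cj^{-\gamma+\gamma/\beta}$. Hence
$$\|(I-\Pi_{j-1})D\Phi(z)\|\le Cj^{-\gamma_1}.$$

Let $G=\Pi_kD\Phi(z)P_{k^2}$. Then $\|G\|_{\rm HS}^2=\sum_{j\le k}\|G^*\psi_j\|^2\lesssim\sum_{j\le k}j^{-2\gamma_1}$. The Taylor remainder and the two truncations give
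$$\mathbb E\|\Phi(x)-\Phi(z)-G(x-z)\|^2\lesssim k^{-2\alpha(\beta\wedge2)}+k^{-2\alpha-2\gamma_1}+k^{-4\alpha}\lesssim\rho(k),$$
where we used $4\alpha>2\alpha+1$. It remains to estimate $G(x-z)$ from the other half of the readings.

*Step 2: random locations.* Apply Lemma 1 to these readings, with a dimension of order $m'$. The estimate $G(A_Uy-z)$ has mean squared error at most
$$C(m')^{-2\alpha}+C\,\mathbb E\|G\|_{\rm HS}^2\,\sigma'^2/m'\lesssim(m')^{-2\alpha}+\rho(k).$$

*Step 3: adaptive locations.* We may assume $G\ne0$. Put $g(u)=\sum_{j\le k}(G^*\psi_j)(u)\psi_j$, so that $Gv=\int vg\,d\mu$. Draw the remaining locations independently with $\mu$-density $\varpi=\|g\|^2/\|G\|_{\rm HS}^2$.

Given $x$ and $z$, each term $(y-z(u))g(u)/\varpi(u)$ has mean $G(x-z)$. Its second moment is at most $\|G\|_{\rm HS}^2(\|x-z\|^2+\sigma'^2)$. The average of these terms therefore has mean squared error at most
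$$C\,\frac{k^{-2\alpha}+\sigma'^2}{m'}\sum_{j\le k}j^{-2\gamma_1}\lesssim\rho(k).$$
Since $\rho(k)\asymp\rho(k')$, both upper bounds follow. ∎

## B Minimax lower bounds

An *$m$-scheme* is any randomized adaptive procedure that takes at most $m$ readings of one function. Two input laws are *$\epsilon$-indistinguishable by $m$-schemes* if, for every such scheme, the two laws of its output are within total variation distance $\epsilon$. They form an *$r$-pair* if their supports are finite and disjoint, and distinct points of the union are at least $r$ apart.

### B.1 Two reductions

Let $F\subset\mathcal X$ be finite and $r$-separated, with $r\le1$. For any choice of signs on $F$, some $\Psi\in\mathcal H$ satisfies
$$\Psi(a)=\pm cr^\beta\psi_1\qquad(a\in F).\tag{5}$$
Indeed, take $cr^\beta\sum_a\pm\chi(9\|x-a\|^2/r^2)\psi_1$, where $\chi$ is smooth, equals one at zero and vanishes on $[1,\infty)$. The summands have disjoint supports, so the $l$-th derivative is $O(cr^{\beta-l})$ for $l\le s+1$. This is the construction in Lemma 24 of Anonymous (2026).

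**Lemma 4 (Two-point bound).** *Let $\nu_0,\nu_1$ be an $r$-pair with $r\le1$, and let $\nu=(\nu_0+\nu_1)/2$. Under $\nu$, the worst-case risk over $\mathcal H$ is at least $cr^{2\beta}$ in each of the following cases.*

*(i) The pair is $1/(2n)$-indistinguishable by $m$-schemes. The test input may be fully observed.*

*(ii) The pair is $1/2$-indistinguishable by $m'$-schemes at noise level $\sigma'$, and the test input is read by such a scheme.*

*Proof.* By (5), choose $\Psi$ equal to $(-1)^\omega cr^\beta\psi_1$ on the support of $\nu_\omega$. Case (ii) is Le Cam's two-point bound for the unknown bit $\omega$ of the test input.

For (i), compare $\Psi$ with $-\Psi$. The training outputs have the same law under both. Given these outputs, the inputs are independent, with laws $\nu_{\omega_i}$ under $\Psi$ and $\nu_{1-\omega_i}$ under $-\Psi$.

Switch these laws one input at a time. At each switch, the learner and the other inputs together form an $m$-scheme for the switched input. The two laws of the training data are therefore within distance $1/2$. Since $\|\Psi(x)\|=cr^\beta$ on the support of $\nu$, Le Cam's bound applies. ∎

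For $\theta\in\mathbb R^d$, define
$$x_\theta=\delta\sum_{i\le d}\theta_ib_i,\qquad \delta=c_1d^{-\alpha-1/2}.$$
Here $c_1\le1$ is a small constant with $8C_bc_1^2\le1$. Assumption 1 gives
$$\|x_\theta\|_\alpha\le C_bc_1\|\theta\|/\sqrt d.\tag{6}$$
A *query* reveals one chosen coordinate of $\theta$ exactly.

**Lemma 5 (Simulation of adaptive sensors).** *Let $d$ be a multiple of 8. Any $m$-scheme applied to $x_\theta$ can be simulated:*

*(a) from $d/8$ adaptive queries, if $m\le d/8$;*

*(b) from $Z\sim N(\theta,T^2I_d)$ and $d/8$ adaptive queries, if $\sigma>0$ and $T^2=\sigma^2d^{2\alpha+1}/m$.*

*Proof.* Each reading has the form $w\theta_i+\sigma N$ for one index $i$ and a known $w$ with $w^2\le C_bd\delta^2$. This proves (a).

For (b), let $Y_i(t)=\theta_it+B_i(t)$, with independent Brownian motions $B_i$. Readings with $w=0$ are pure noise. To answer any other reading, take the next unused increment of $Y_i$ of duration $w^2/\sigma^2$ and multiply it by $\sigma^2/w$. By the strong Markov property, the answer has the correct conditional law.

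The total duration used is at most $mC_bd\delta^2/\sigma^2\le d/(8T^2)$. Hence at most $d/8$ paths are used beyond time $T^{-2}$. Up to that time, each path can be generated from $Z_i=T^2Y_i(T^{-2})$ and an independent Brownian bridge. Continuing it requires only one query of $\theta_i$. ∎

### B.2 Hiding a bit in a lattice

**Lemma 6 (Indistinguishable pairs).** *There are constants $d_0,T_0\ge1$ such that the following hold for every multiple $d\ge d_0$ of 8.*

*(a) Some $cd^{-\alpha}$-pair in $\mathcal P_{\rm b}$ is $0$-indistinguishable by $m$-schemes for all $m\le d/8$. Each of its supports has at least $e^{d/2}$ points.*

*(b) If $T^2:=\sigma^2d^{2\alpha+1}/m\ge T_0^2$, some $cd^{-\alpha}$-pair in $\mathcal P$ is $\exp(-cdT^2)$-indistinguishable by $m$-schemes.*

*Proof.* *Step 1: a one-dimensional law.* We choose a probability mass function $g$ on $\mathbb Z$ and a vector space $\mathbb F_q^\ell$ with
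$$e^{d/20}\le q^\ell\le2e^{d/20}.$$
Let $\Delta_\xi$ be the complex measure on $\mathbb Z$ with masses $g(j)e^{2\pi\mathrm i\xi j}$. Its total variation norm is one. Call $\xi\in q^{-1}\mathbb Z/\mathbb Z$ *good* if $\xi\in[1/4,3/4]$.

For (a), let $q=2$ and let $g$ be uniform on $\{0,1\}$. The only good value is $1/2$, and $\Delta_{1/2}$ has total mass zero.

For (b), let $\ell=1$ and let $q$ be a prime given by Bertrand's postulate. Put $\eta=1/(4\alpha+4)$, and take $w_l\propto l^{-1-\eta}$ with $\sum_l2w_l=1$. Define
$$g(j)\propto G(j),\qquad G(t)=\prod_{l\ge1}\Big(\frac{\sin w_lt}{w_lt}\Big)^2 .$$
Every factor is at most one, and those with $w_l|j|\ge e$ are at most $e^{-2}$. Hence
$$g(j)\le C\exp\big(-c|j|^{1/(1+\eta)}\big).\tag{7}$$

The function $G$ is the characteristic function of a sum of independent uniform variables, and this sum is supported in $[-1,1]$. Fourier series inversion shows that $\sum_jg(j)e^{\mathrm ijt}=0$ for $1<t<2\pi-1$. For good $\xi$, the Fourier transform of $\Delta_\xi$ therefore vanishes on $[-1/2,1/2]$. In particular, $\Delta_\xi$ again has total mass zero.

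Take a smooth $\chi$ supported in $[-1/2,1/2]$ and equal to one on $[-1/4,1/4]$. Define $f$ by $\hat f(t)=(1-\chi(t))e^{-T^2t^2/2}$. For good $\xi$ we have $\Delta_\xi*N(0,T^2)=\Delta_\xi*f$. For $T\ge1$, it follows that
$$\|\Delta_\xi*N(0,T^2)\|_1\le C\|\hat f\|_{H^1}\le Ce^{-T^2/40}.\tag{8}$$

*Step 2: the lattice.* For large $d$, there are $a_1,\dots,a_d\in\mathbb F_q^\ell$ with two properties.

- (L1) For every nonzero $t\in\mathbb F_q^\ell$, at least $d/4$ of the values $\xi_i(t)=\langle t,a_i\rangle/q$ are good.
- (L2) If $v\in\mathbb Z^d$ is nonzero modulo $q$ and $\|v\|\le\sqrt d/20$, then $\sum_iv_ia_i\notin\{0,e_1,-e_1\}$.

To see this, draw the $a_i$ independently and uniformly. For fixed $t\ne0$, the values $\xi_i(t)$ are independent, and each is good with probability at least $0.45$. By Hoeffding's inequality, (L1) fails with probability at most $2e^{0.05d}e^{-0.08d}$.

The number of $v\in\mathbb Z^d$ with $\|v\|^2\le d/400$ is at most
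$$e^{6d/400}\Big(\sum_{j\in\mathbb Z}e^{-6j^2}\Big)^d\le e^{0.02d}.$$
For each $v$ in (L2), the sum $\sum_iv_ia_i$ is uniform. So (L2) fails with probability at most $3e^{-0.03d}$. Both failure probabilities tend to zero, which proves the claim.

*Step 3: the two laws.* For $\omega\in\{0,1\}$, let
$$\Lambda_\omega=\Big\{\theta\in(\operatorname{supp}g)^d:\sum_i\theta_ia_i=\omega e_1\Big\}.$$
Orthogonality of characters gives
$$Q_\omega:=q^\ell\,\mathbf 1_{\Lambda_\omega}\,g^{\otimes d}=g^{\otimes d}+\sum_{t\ne0}e^{-2\pi\mathrm i\omega t_1/q}\bigotimes_{i\le d}\Delta_{\xi_i(t)}.\tag{9}$$
Let $I$ be a set of at most $d/8$ indices. By (L1), every term of the sum has at least $d/8$ good factors outside $I$. These factors have total mass zero. Hence $Q_\omega$ is a probability measure, and its marginal on $I$ is $g^{\otimes I}$.

The set $\Lambda_0\cup\Lambda_1$ is $\sqrt d/20$-separated. Indeed, a shorter nonzero difference would be nonzero modulo $q$, contradicting (L2). In case (a) this is because its entries lie in $\{0,\pm1\}$, and in case (b) because $q>\sqrt d$. The corresponding functions $x_\theta$ are therefore $c_1d^{-\alpha}/20$-separated.

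*Step 4: indistinguishability.* Apply Lemma 5 and fix all auxiliary randomness. We may assume that exactly $d/8$ distinct coordinates are queried. Consider the event that the queried set is $I$ and the output lies in a given measurable set. This event is determined by $\theta_I$ in case (a), and by $(Z,\theta_I)$ in case (b).

In case (a), each such event has the same probability under $Q_0$ and $Q_1$, by Step 3. Moreover, $|\Lambda_\omega|=2^d/q^\ell\ge e^{d/2}$. By (6), the laws of $x_\theta$ lie in $\mathcal P_{\rm b}$ for small $c_1$. This proves (a).

In case (b), apply (8) to the good factors of (9) outside $I$. Every other factor contributes at most one. The two laws of $(Z,\theta_I)$ are thus within distance $2q(Ce^{-T^2/40})^{d/8}$. Summing over at most $2^d$ sets $I$, we find that the output laws are within distance $e^{-dT^2/400}$, provided that $T\ge T_0$.

*Step 5: tails in case (b).* Let $J=d^{(2\alpha+2)(1+\eta)}$, and let $\tilde Q_\omega$ be $Q_\omega$ conditioned on $\|\theta\|_\infty\le J$. These laws have finite support. By (7) and Step 3, the discarded mass is at most
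$$Cd\exp(-cd^{2\alpha+2})\le\min\{1/2,\ e^{-c'dT^2}\}$$
for large $d$. Here we used $dT^2\le d^{2\alpha+2}$, which follows from $\sigma^2\le1\le m$. The bound of Step 4 therefore persists, with a smaller constant in the exponent.

It remains to check membership in $\mathcal P$. Put $\varphi(j)=\min\{j^2/d,\ |j|/\sqrt d\}$. Splitting the coordinates according to whether $|\theta_i|\le\sqrt d$ gives
$$\|\theta\|/\sqrt d\le1+\sum_i\varphi(\theta_i).$$
For $|j|\le J$, we have $|j|^{\eta/(1+\eta)}\le\sqrt d$, and hence $\varphi(j)\le|j|^{1/(1+\eta)}$. For a small constant $\lambda>0$, (7) then gives
$$\sum_{|j|\le J}g(j)e^{\lambda\varphi(j)}\le1+\frac\lambda d\sum_jg(j)j^2e^{\lambda|j|^{1/(1+\eta)}}\le1+\frac Cd .$$

Divide the coordinates into eight equal blocks. Within each block $I$ they are independent under $Q_\omega$, so
$$\mathbb E_{\tilde Q_\omega}\exp\Big(\lambda\sum_{i\in I}\varphi(\theta_i)\Big)\le2(1+C/d)^{d/8}\le C.$$
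Hölder's inequality over the blocks gives $\mathbb E_{\tilde Q_\omega}\exp\{\lambda\|\theta\|/(8\sqrt d)\}\le C$. These constants do not depend on $c_1$. By (6) and Jensen's inequality, $\mathbb E_{\tilde Q_\omega}e^{\|x_\theta\|_\alpha/\kappa}\le2$ when $c_1$ is small. The laws of $x_\theta$ under $\tilde Q_0$ and $\tilde Q_1$ form the required pair. ∎

### B.3 Lower bounds in Theorems 1 and 2

Both input classes are convex, so they contain the mixtures used in Lemma 4.

*Step 1: the number of sensors.* Lemmas 4(i) and 6(a), with $d\asymp m$, give $\mathfrak M(\mathcal P_{\rm b})\gtrsim m^{-2\alpha\beta}$.

*Step 2: the sample size.* Take $d\asymp\log n$ with $e^{d/2}\ge2n$. Let $\nu$ be uniform on one of the supports in Lemma 6(a), and choose the signs in (5) independently and uniformly. With probability at least $1/2$, the test input is absent from the training sample. Its sign is then independent of all observations. Hence $\mathfrak M(\mathcal P_{\rm b})\gtrsim(\log n)^{-2\alpha\beta}$.

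*Step 3: noise with sub-exponential inputs.* For Theorem 1, it remains to treat the case $k_*=(m\log n/\sigma^2)^{1/(2\alpha+2)}\le\log n$. Take $d\asymp k_*$ with $d/k_*$ sufficiently large. Then
$$T^2=(d/k_*)^{2\alpha+1}\frac{\log n}{k_*}\ge T_0^2,\qquad dT^2=(d/k_*)^{2\alpha+2}\log n .$$
The pair in Lemma 6(b) is therefore $1/(2n)$-indistinguishable. Lemma 4(i) gives $\mathfrak M(\mathcal P)\gtrsim k_*^{-2\alpha\beta}$, which completes the proof of Theorem 1.

*Step 4: noise with bounded inputs.* Let $\sigma>0$, and put $\lambda=m/\sigma^2$ and $J=\lceil4e\lambda+\log_2(4n)\rceil$. Take $d=1$ and $\theta=S/J$, where $S\sim\operatorname{Bin}(J,1/2)$. Let $\nu_\omega$ be the law of $x_\theta$ given that $S$ has parity $\omega$. These laws form a $(c_1/J)$-pair in $\mathcal P_{\rm b}$.

The $J$-th finite difference of a polynomial of degree below $J$ vanishes. So the moments of $\theta$ of order below $J$ agree under the two laws.

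The Brownian simulation of Lemma 5 uses total time at most $\lambda$. Every $m$-scheme can therefore be simulated from $Z\sim N(\sqrt\lambda\,\theta,1)$. Its density with respect to $N(0,1)$ is $\sum_l(\sqrt\lambda\,\theta)^l\mathrm{He}_l/l!$, where the Hermite polynomial $\mathrm{He}_l$ has $L^2$ norm $\sqrt{l!}$. Since $0\le\theta\le1$, the two laws of $Z$ are within distance
$$\sum_{l\ge J}\frac{\lambda^{l/2}}{\sqrt{l!}}\le\sum_{l\ge J}\Big(\frac{e\lambda}l\Big)^{l/2}\le2^{1-J}\le\frac1{2n}.$$
Lemma 4(i) gives $\mathfrak M(\mathcal P_{\rm b})\gtrsim J^{-2\beta}$. Together with Steps 1 and 2, this completes the proof of Theorem 2. ∎

### B.4 Lower bounds in Theorem 3

The bound $k_*^{-2\alpha\beta}$ persists, because test readings can be simulated from a fully observed input. For the other terms we fix $\Psi$ and $\nu$, so the training data carry no information.

Take a power of two $d\asymp k'$ with $d/k'$ sufficiently large. Then either $m'\le d/8$, or $T^2:=\sigma'^2d^{2\alpha+1}/m'\ge T_0^2$.

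*Step 1: the nonlinear term.* Lemmas 4(ii) and 6 give a risk of at least $cd^{-2\alpha\beta}$. For $\beta\le1$, this has order $\rho(d)$. In Steps 2 and 3, let $\beta>1$.

*Step 2: an operator with a slowly decaying derivative.* Let $H$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Define
$$f_j=\sum_iH_{ji}b_i,\qquad E_lx=\sum_{2^l\le j<2^{l+1}}\langle x,f_j\rangle\psi_j,\qquad r_l=2^{-l\gamma/\beta}.$$
Let $\mathcal L=\{l\ge0:2^l<d,\ r_l\ge d^{-\alpha}\}$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[4,\infty)$. Set
$$F(x)=\sum_{l\in\mathcal L}r_l^{\beta-1}\chi(\|x\|^2/r_l^2)\,E_lx .$$
We claim that $cF\in\mathcal H$ for a constant $c$ independent of $d$. For $x\ne0$,
$$\|F(x)\|_\gamma^2\le4^\gamma\sum_{l\in\mathcal L:\,\|x\|\le2r_l}\frac{\|E_lx\|^2}{r_l^2}\le4^{\gamma+1}\sum_{l\in\mathcal L}\frac{\|E_lx\|^2}{\|x\|^2}\le4^{\gamma+1}.$$
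The $i$-th derivative of the $l$-th summand is $O(r_l^{\beta-i})$. Summing over $l$ bounds $DF$.

For $i\ge2$, that derivative vanishes unless $r_l\le\|x\|\le2r_l$, and these annuli have bounded overlap. Hence $D^iF$ is bounded for $2\le i\le s$, and $\|D^{s+1}F(x)\|\le C\|x\|^{\beta-s-1}$. The last exponent lies in $(-1,0]$. Integrating along any segment of length $t$ therefore bounds the increment of $D^sF$ by $Ct^{\beta-s}$. This proves the claim.

*Step 3: its Bayes risk.* Let $\theta$ be uniform on $\{\pm1\}^d$. The law of $x_\theta$ lies in $\mathcal P_{\rm b}$, and $\|x_\theta\|\le d^{-\alpha}$. All cutoffs thus equal one, so $F(x_\theta)$ is linear in $\theta$. Every column of this linear map has squared norm
$$\delta^2d^{-1}\sum_{l\in\mathcal L}2^l2^{-2l\gamma_1}.$$

Give the predictor the information in Lemma 5. The unqueried coordinates are independent under the posterior. Their variances are $1$ in case (a), and $\cosh^{-2}(Z_i/T^2)$ in case (b). In the latter case $T\ge1$, so $|Z_i|/T^2\le3$ with probability at least $0.95$. At most $d/8$ coordinates are queried. In both cases, the expected sum of the posterior variances is therefore at least $cd$.

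The Bayes risk is consequently at least
$$cd^{-2\alpha-1}\sum_{l\in\mathcal L}2^l2^{-2l\gamma_1}.$$
An index $j<d$ in an omitted block satisfies $j^{-\gamma_1}\le r_l^{\beta-1}<d^{-\alpha(\beta-1)}$. Such indices contribute at most $d^{-2\alpha\beta}$ to $d^{-2\alpha-1}\sum_{j<d}j^{-2\gamma_1}$. Together with Step 1, this gives a risk of at least $c\rho(d)\asymp\rho(k')$.

*Step 4: random test locations.* Apply Assumption 1 with $d=2m'$. Some $b_i$ is nonzero on a set of measure at most $1/d$. Let $x=\pm c_1d^{-\alpha}b_i$ with equal probabilities, and let
$$\Psi(x)=c\sin(\langle x,b_i\rangle)\psi_1\in\mathcal H .$$
With probability at least $1/2$, all test locations miss that set. The readings are then independent of the sign of $x$. Hence $\mathfrak M_{\rm rand}\gtrsim(m')^{-2\alpha}$, which completes the proof of Theorem 3. ∎
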